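\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Incentive-compatible Bandits: Halving the Leading Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the leading constant in the regret of incentive-compatible bandit algorithms with $K$ experts and $T$ rounds. Zimmert and Marinov (2024) obtained regret of order $\sqrt{KT}$ against an oblivious adversary, together with logarithmic regret on stochastic losses. Even without incentive constraints, the smallest published worst-case bound we know of is $\sqrt{2KT}$.

We give an incentive-compatible algorithm with regret $(1+o(1))\sqrt{KT/2}$, half of that bound, whenever $K$ and $T/K$ exceed a fixed power of $\log T$. It retains the logarithmic guarantee. We also show that no algorithm has regret below $(\frac12-o(1))\sqrt{KT}$. More generally, we obtain regret $(z+o(1))\sqrt{KT}$ against one designated expert and $(z+\frac1{8z}+o(1))\sqrt{KT}$ against all others, and we prove that the coefficient $\frac18$ is optimal.
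\end{abstract}

\section{Introduction}
In an incentive-compatible bandit problem, the arms are experts who want to be selected and may misreport their beliefs to that end. Freeman et al.~\cite{freeman} introduced the problem and obtained regret of order $T^{2/3}$. Zimmert and Marinov~\cite{zm} showed that truthfulness does not change the order of the regret. Their algorithm TS-Prod has regret $O(\sqrt{KT}+K\log T)$ on adversarial losses and $O(\sum_{i\ne i^*}\log(T)/\Delta_i)$ on stochastic losses.

This leaves the leading constant open. The natural target is the bound $\sqrt{2KT}$ for ordinary bandits~\cite{ls,lg}. We go below it, so our result improves the bound for ordinary bandits as well. Throughout, we consider the regime
\begin{equation}\label{eq:regime}
\min\{K,T/K\}\ge(\log T)^{32},\qquad T\text{ sufficiently large},
\end{equation}
which contains $K=T^a$ for every fixed $a\in(0,1)$. We prove three results.
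\begin{enumerate}
\item A new incentive-compatible algorithm, Bet-Prod, has regret $(1+o(1))\sqrt{KT/2}$. This is one point of a trade-off between the regret against a designated expert and against the others (Theorem~\ref{thm:main}).
\item The same adversarial constant can be combined with stochastic regret $48\sum_{i\ne i^*}\log(eT)/\Delta_i$ (Theorem~\ref{thm:bobw}).
\item Every algorithm has worst-case regret at least $(\frac12-o(1))\sqrt{KT}$, and the dominant term of our trade-off is exact (Theorem~\ref{thm:lower}).
\end{enumerate}
The minimax constant therefore lies between $1/2$ and $1/\sqrt2$. We do not close this gap.

\section{Problem setting and related work}
\subsection{Adversarial bandits}
As in~\cite{zm}, the adversary is oblivious: it fixes $\ell_1,\dots,\ell_T\in[0,1]^K$ before the game. In round $t$ the learner picks $A_t\in[K]$ and sees only $\ell_{t,A_t}$. Define
\[
\Reg(i)=\E\sum_{t=1}^T(\ell_{t,A_t}-\ell_{t,i}),\qquad \Reg=\max_{i\in[K]}\Reg(i).
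\]
We write $\E_t$ for the expectation given everything before round $t$. The learner knows $T$. A bound for horizon $T$ also holds on shorter sequences, since zero losses can be appended.

The order $\sqrt{KT}$ is due to Audibert and Bubeck~\cite{ab}. The classical lower bound is $\sqrt{KT}/20$ for $T\ge K$~\cite{auer}. Lattimore and Szepesv\'ari~\cite{ls} proved the upper bound $\sqrt{2KT}$ by minimax duality, and efficient algorithms followed~\cite{zl,lg}. Lattimore~\cite{pareto} studied the price of favouring one arm and identified its order.

\subsection{Incentive-compatible online learning}
The selected expert makes a report, which is scored by a proper loss. The expert chooses the report to maximize its subjective probability of being selected in the next round. An algorithm is \emph{incentive-compatible} if every such report also minimizes the expert's expected loss. We can then treat $\ell_{t,i}$ as the loss of a truthful report~\cite{freeman,zm}.

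Let $\pi_{t+1}$ be the law of $A_{t+1}$ given $\ell_{t,A_t}$ and everything up to the choice of $A_t$, including the learner's internal state. Following~\cite{zm}, we ensure incentive-compatibility through a \emph{linear update rule}: $\pi_{t+1}$ is affine in $\ell_{t,A_t}$, and $\pi_{t+1,A_t}$ has strictly negative slope. Our algorithms toss coins after seeing the loss, and $\pi_{t+1}$ averages over these coins, as the expert does when choosing its report. Experts who plan further ahead are studied by Komiyama et al.~\cite{kmm}; we do not consider them here.

\subsection{Best of both worlds}
In the stochastic regime the $\ell_t$ are i.i.d., with a unique best expert $i^*$ and gaps $\Delta_i=\E[\ell_{t,i}-\ell_{t,i^*}]$. Put $H=\sum_{i\ne i^*}1/\Delta_i$. Tsallis-INF~\cite{zs} has regret $O(H\log T)$ in this regime and $2\sqrt{KT}+O(K\log T)$ in the worst case. TS-Prod is an incentive-compatible linearization of it.

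\section{Modifying stable algorithms for incentive-compatibility}\label{sec:modify}
All our algorithms use the loss only through a bit $B_t\sim\mathrm{Bernoulli}(\ell_{t,A_t})$. This rounding is familiar from Thompson sampling~\cite{ag} and from forecasting competitions~\cite{elf}. If $\pi^{(b)}_{t+1}$ is the law of $A_{t+1}$ when $B_t=b$, then
\[
\pi_{t+1}=(1-\ell_{t,A_t})\pi^{(0)}_{t+1}+\ell_{t,A_t}\pi^{(1)}_{t+1}.
\]
So the update is affine, and we only need the \emph{slope} $\pi^{(1)}_{t+1,A_t}-\pi^{(0)}_{t+1,A_t}$ to be negative.

A small positive slope can be repaired. In an \emph{override} round $t$, we pause the algorithm and play $A_{t-1}$ if $B_{t-1}=0$, and any other expert if $B_{t-1}=1$.

\begin{lemma}\label{lem:override}
Let $\zeta\in(0,1)$ and suppose the slope of an algorithm never exceeds $\zeta/2$. Make each round $t\ge2$ an override independently with probability $\zeta$. The resulting algorithm is incentive-compatible, and every worst-case bound on $\Reg(i)$ increases by at most $\zeta T$.
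\end{lemma}
\begin{proof}
The new slope is $-\zeta$ in an override round and at most $-\zeta+(1-\zeta)\zeta/2<0$ otherwise. Given the set of overrides, the original algorithm faces a fixed sequence of at most $T$ losses. Each override costs at most $1$.
\end{proof}

We also need a reference algorithm whose constants are unimportant. We use Tsallis-INF with round $t$ weighted by $\sqrt t$, and call it W-INF. Starting from $Y_0=0$, it plays $A_t\sim q_t$, where
\[
q_t=\arg\max_{p\in\Delta([K])}\Big\{4t\Big(\sum_j\sqrt{p_j}-1\Big)-\ip{p,Y_{t-1}}\Big\},\qquad
Y_t=Y_{t-1}+\frac{\sqrt t\,B_t}{q_{t,A_t}}e_{A_t}.
\]
Let $V_t=\sum_j\sqrt{q_{t,j}}-1\in(0,\sqrt K]$. The next lemma follows the analysis of~\cite{zs} and is proved in the appendix.

\begin{lemma}\label{lem:winf}
W-INF has strictly negative slope. For every expert $i$ and stopping time $\sigma\le T$,
\[
\E\sum_{t\le\sigma}\sqrt t\,\ip{q_t-e_i,\ell_t}\le6\,\E\sum_{t\le\sigma}V_t,\qquad
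\E\sum_{t\le\sigma}\ip{q_t-e_i,\ell_t}\le6\,\E\sum_{t\le\sigma}\frac{V_t}{\sqrt t}.
\]
In particular, its regret after $n$ rounds is at most $12\sqrt{Kn}$.
\end{lemma}

\section{Halving the adversarial regret with Bet-Prod}\label{sec:bet}
Bet-Prod keeps a \emph{stake} $x_{t,j}>0$ on each expert, which is roughly the probability of betting on that expert. A stake follows a Prod update~\cite{cms} and receives a small income, as in Fixed Share~\cite{hw}. Random \emph{taxes} keep the total $X_t=\sum_jx_{t,j}$ below one, and the remaining probability follows W-INF. An expert whose stake grows large is \emph{promoted} to an exponential update.

Fix $z>0$. In this section, constants in $O(\cdot)$ and the meaning of ``sufficiently large'' depend only on $z$. Let $R=\sqrt{KT}$ and $\eps=\min\{K,T/K\}^{-1/32}$, so that $\log T\le1/\eps$ by \eqref{eq:regime}. The parameters are
\[
\rho=\frac{2z}R,\quad \eta=\frac{2\rho}{\eps^2},\quad \gamma=\frac\eta{\eps^4},\quad \bar x=4\eta^2T,\quad \nu=\frac\eps R,\quad \alpha=\eps^7,\quad
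h(X)=\min\big\{1,e^{(X-1+4\eps)/\eps^2}\big\}.
\]
Since $K\ge\eps^{-32}$ and $T/K\ge\eps^{-32}$, they satisfy
\begin{equation}\label{eq:sizes}
\frac1\eta=O(\eps^2R),\quad \eta=O(\eps^{46}),\quad \rho\le\frac1K\le\eta^2T=O(\eps^{28}),\quad K(\gamma+2\nu)=O(\eps^{10}),\quad \nu T\ge\eps^{-15}.
\end{equation}

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1: Bet-Prod}\smallskip\hrule\smallskip
\noindent Set $x_{1,j}=\frac1{2K}$ and $v_{1,j}=\eps^9$ for all $j$. The set of promoted experts is $S_1=\{1\}$. Start a copy of W-INF, and let $q_t$ be its current distribution in round $t$. Write
\[
y_{t,j}=x_{t,j}+\gamma,\qquad m_{t,j}=\frac{v_{t,j}}{1+v_{t,j}},\qquad s_t=1-2B_t .
\]
In each round $t$:
\begin{enumerate}
\item Draw one of the following round types and carry it out.
\begin{itemize}
\item \emph{Bet on $j$}, with probability $y_{t,j}$ for each $j$. Play $A_t\sim(1-m_{t,j})e_j+m_{t,j}q_t$ and set
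\[
x_j\leftarrow x_j+\frac{\eta(s_tx_j+\rho)}{y_{t,j}}\ \text{ if }j\notin S_t,\qquad
x_j\leftarrow x_je^{\eta s_t/y_{t,j}}\ \text{ if }j\in S_t.
\]
\item \emph{Reference}, with probability $\eps$. Play $A_t\sim q_t$, advance W-INF by one step with $(A_t,B_t)$, and multiply all stakes by $e^{-\eta s_t/\eps}$.
\item \emph{Probe}, with probability $2K\nu$. Draw $J$ uniformly and $J'\sim q_t$, and play one of the two with equal probability. If $J\ne J'$, multiply $v_J$ by $1+\alpha B_t$ when $A_t=J$, and by $1-\alpha B_t$ when $A_t=J'$.
\item \emph{Idle}, with the remaining probability. Play $A_t\sim q_t$.
\end{itemize}
\item \emph{Tax.} Draw $U_t$ uniformly from $[0,1]$. If $U_t\le h(X_t)$, multiply all stakes by $e^{-\eps}$.
\item \emph{Promotion.} Promote every $j\notin S_t$ with $x_{t,j}\ge\bar x$, and halve its current stake.
\end{enumerate}
The tests in steps 2 and 3 use the values $X_t$ and $x_{t,j}$ from the start of the round.
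\smallskip\hrule\medskip

\begin{theorem}\label{thm:main}
Assume \eqref{eq:regime}. Bet-Prod with override probability $\zeta=\eps\sqrt{K/T}$ is incentive-compatible. On every loss sequence it satisfies
\[
\Reg(1)\le\big(z+O(\sqrt\eps)\big)\sqrt{KT},\qquad
\Reg\le\Big(z+\frac1{8z}+O(\sqrt\eps)\Big)\sqrt{KT}.
\]
\end{theorem}
The choice $z=1/\sqrt8$ gives $\Reg\le(1+O(\sqrt\eps))\sqrt{KT/2}$.

\subsection{Analysis of Bet-Prod}
We analyze the algorithm without overrides and add them at the end. We work with gains $1-2\ell$, measured relative to W-INF. The mean of $s_t$ in a reference round and in a bet on $j$ is, respectively,
\[
g_{t,0}=1-2\ip{q_t,\ell_t},\qquad g_{t,j}=(1-m_{t,j})(1-2\ell_{t,j})+m_{t,j}g_{t,0}.
\]
Let $d_{t,j}=g_{t,j}-g_{t,0}$ and
\[
D=\E\sum_t(1-2\ell_{t,A_t}-g_{t,0}),\qquad D_j^*=\E\sum_t(1-2\ell_{t,j}-g_{t,0}),\qquad D_j=\E\sum_td_{t,j}.
\]
Then $2\Reg(i)=D_i^*-D$. Let $\chi_t$ indicate a tax in round $t$, and put $N=\sum_t\chi_t$ and $\Lambda=\eps\,\E[N]/\eta$. We will compare both $D$ and $D_i^*$ with $\Lambda$. The first two lemmas are proved in the appendix.

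\begin{lemma}\label{lem:valid}
In every round the stakes are positive, $X_t\le1-3\eps$, and the idle probability is at least $\eps$. Step 1 moves the stake vector by at most $2\eta/\eps$ in $\ell_1$-norm. If $j\notin S_t$, then $x_{t,j}\le2\bar x$. A stake is at least $\bar x/2$ just before it is halved. The slope is at most $4\eta/\eps$.
\end{lemma}

\begin{lemma}\label{lem:proxy}
For every $j$, we have $D_j\ge D_j^*-2\eps R$ and $D_j\ge-O(\eps^7T)$.
\end{lemma}

The learner gains what it collects in taxes, minus the income it pays.

\begin{lemma}\label{lem:wealth}
$D\ge(1-6\eps)\Lambda-\rho KT-O(\eps R)$.
\end{lemma}
\begin{proof}
We bound the expected change of $x_j$ in step 1, using $e^a\le1+a+a^2$ for $|a|\le1$. Reference rounds contribute at most $-\eta x_{t,j}g_{t,0}+\eta^2x_{t,j}/\eps$. Bets contribute $\eta(x_{t,j}g_{t,j}+\rho)$ if $j\notin S_t$, and at most $\eta x_{t,j}g_{t,j}+\eta^2$ if $j\in S_t$. So the expected change of the total stake in step 1 is at most
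\[
\eta\sum_jx_{t,j}d_{t,j}+\eta\rho K+\eta^2/\eps+\eta^2|S_t|.
\]
Each promotion removes at least $\bar x/4=\eta^2T$, which covers $\sum_t\eta^2(|S_t|-1)$. A tax with $X_t\ge1-5\eps$ removes at least $(1-5\eps-2\eta/\eps)(1-e^{-\eps})\ge(1-6\eps)\eps$. The expected number of other taxes is at most $Te^{-1/\eps}\le1$. Therefore
\[
0\le\E X_{T+1}\le\frac12+\eta\,\E\sum_{t,j}x_{t,j}d_{t,j}+\eta\rho KT+\frac{2\eta^2T}\eps-(1-6\eps)\eps(\E N-1).
\]
By \eqref{eq:sizes}, this gives $\E\sum_{t,j}x_{t,j}d_{t,j}\ge(1-6\eps)\Lambda-\rho KT-O(\eps^2R)$. Splitting the learner's gain by round type,
\[
D\ge\E\sum_{t,j}x_{t,j}d_{t,j}+\gamma\sum_jD_j-4K\nu T.
\]
Here $K\nu T=\eps R$, and Lemma~\ref{lem:proxy} gives $\gamma\sum_jD_j\ge-O(\gamma K\eps^7T)=-O(\eps R)$.
\end{proof}

The central lemma concerns one unpromoted stake in an environment that is fixed in advance. Its potential function is built backwards in time and depends on the future of that environment. Let $W=\lceil3\eps^{-2}\rceil$.

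\begin{lemma}\label{lem:core}
Let $(c_t,g_t,a_t)_{t=t_0}^T$ be deterministic, with $c_t\in\{0\}\cup[1,1/\eps]$, $|g_t|\le1$ and $a_t\le\eta/\eps$. Suppose any $W$ consecutive rounds include one with $c_t\ne0$. Let $\tau\le T$ be a stopping time. Suppose that for $t_0\le t\le\tau$ we have $0<x_t\le2\bar x$ and
\[
x_{t+1}=e^{a_t}\Big(x_t+I_t\,\frac{\eta(s_tx_t+\rho)}{x_t+\gamma}\Big),
\]
where, given the past, $I_t\sim\mathrm{Bernoulli}(c_t(x_t+\gamma))$ and $s_t$ is an independent sign with mean $g_t$. Then
\[
\E\sum_{t=t_0}^\tau(c_t\eta g_t+a_t)\le\eps^{-2}+O(1/\eps).
\]
\end{lemma}
\begin{proof}
Put
\[
b_t=c_t\eta g_t+a_t\le\frac{2\eta}\eps,\qquad \beta=\frac{(1+\eps)\eta^2}2,\qquad \theta=\frac{(1-\eps)\eta\rho}\beta=\frac{1-\eps}{1+\eps}\,\eps^2.
\]
Let $f$ be the function of Lemma~\ref{lem:f}, which solves $wf''(w)+(w+\theta)f'(w)=-1$. Our potential is $\Psi(u,x)=f(ux)+\log u$.

\textbf{The sequence $u_t$.} Set $u_{T+1}=1$. Going backwards, let $u_t$ be the smallest $u\ge1$ with $ue^{c_t\beta u-b_t}\ge u_{t+1}$. Write $\tilde u_t=u_te^{c_t\beta u_t-b_t}$. Then $\tilde u_t=u_{t+1}$ unless $u_t=1$, and always $u_t\le e^{2\eta/\eps}u_{t+1}$.

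Let $t$ maximize $u_t$, and suppose $u_t>2$. Since $e^{2W\eta/\eps}<2$, we have $u_n>u_t/2>1$ for $t\le n\le\min\{t+W,T+1\}$. Hence $t+W\le T$ and
\[
0\ge\log\frac{u_{t+W}}{u_t}=\sum_{n=t}^{t+W-1}(c_n\beta u_n-b_n)\ge\frac{\beta u_t}2-\frac{2W\eta}\eps.
\]
It follows that for all $t$,
\begin{equation}\label{eq:u}
\eta u_t=O(\eps^{-3}),\qquad \rho u_t=O(\eps^{-1}).
\end{equation}

\textbf{One step.} Fix $t\le\tau$ and drop the index. Let
\[
w=ux,\qquad \tilde w=w+I\,\frac{\eta(sw+\rho u)}{x+\gamma},\qquad k=c(\beta u-\eta g).
\]
Then $\tilde u_tx_{t+1}=\tilde we^k$, $\tilde w\ge(1-\eps^4)w$ and $|k|=O(\eta\eps^{-4})$. Using $(x+\rho)^2\le(x+\gamma)(x+\rho^2/\gamma)$,
\[
\E_t[\tilde w-w]=c\eta(gw+\rho u),\quad
\E_t|\tilde w-w|\le c\eta(w+\rho u),\quad
\E_t(\tilde w-w)^2\le c\eta^2u\Big(w+\frac{\rho^2u}\gamma\Big).
\]
By Lemma~\ref{lem:f}(d), $f''\le(1+\eps)f''(w)$ between $w$ and $\tilde w$. Taylor's theorem gives
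\begin{align}
\E_tf(\tilde w)-f(w)&\le c\eta(gw+\rho u)f'(w)+c\beta u\Big(w+\frac{\rho^2u}\gamma\Big)f''(w)\notag\\
&\le c\eta gwf'(w)+c\beta u\big(\theta f'(w)+wf''(w)\big).\label{eq:step1}
\end{align}
The second line uses $f''\le-f'$ and $\beta\rho u/(\eta\gamma)\le\eps^4\rho u\le\eps$.

Next let $\varphi(w)=wf'(w)$. Lemma~\ref{lem:f}(c) gives $|\varphi'(w)|=O(\eps^{-2}/(1+w))$. Hence $f(\tilde we^k)=f(\tilde w)+k\varphi(\tilde w)+O(k^2\eps^{-2})$, and $\E_t|\varphi(\tilde w)-\varphi(w)|=O(\eta\eps^{-4})$ by \eqref{eq:u}. Therefore
\begin{equation}\label{eq:step2}
\E_t\big[f(\tilde we^k)-f(\tilde w)\big]\le c(\beta u-\eta g)wf'(w)+O(\eta^2\eps^{-10}).
\end{equation}
By the differential equation, the right sides of \eqref{eq:step1} and \eqref{eq:step2} add up to $-c\beta u+O(\eta^2\eps^{-10})$. Since $\log(\tilde u_t/u_t)=c\beta u-b_t$,
\[
\E_t\Psi(\tilde u_t,x_{t+1})-\Psi(u_t,x_t)\le-b_t+O(\eta^2\eps^{-10}).
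\]
We may replace $\tilde u_t$ by $u_{t+1}$ on the left. Indeed, if they differ, then $u_t=1$ and $u_{t+1}x_{t+1}<\tilde we^k\le4\bar x\le\theta$. On the range $ux\le\theta$, $\Psi$ is nondecreasing in $u$ because $|f'|\le1/\theta$.

\textbf{Summation.} Optional stopping and \eqref{eq:sizes} give
\[
\E\sum_{t=t_0}^\tau b_t\le\E\big[\Psi(u_{t_0},x_{t_0})-\Psi(u_{\tau+1},x_{\tau+1})\big]+O(1).
\]
The first potential is at most $\log u_{t_0}=O(\log T)=O(1/\eps)$. Since $x_{\tau+1}\le1\le u_{\tau+1}$, Lemma~\ref{lem:f}(b) bounds the second from below by $-1/\theta-1$. Finally, $1/\theta=\eps^{-2}+O(1/\eps)$.
\end{proof}

In Bet-Prod the environment of a stake is not fixed, because the stake affects the taxes. The taxes are randomized so that this rarely matters.

\begin{lemma}\label{lem:comparator}
We have $D_1\le\Lambda+O(\eps R)$, and $D_i\le(1+\eps)\Lambda+\frac1{2\rho}+O(\eps R)$ for every $i$.
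\end{lemma}
\begin{proof}
Let $r_t=\eta d_{t,i}-\eps\chi_t$, so that $\E\sum_tr_t=\eta(D_i-\Lambda)$.

\textbf{After promotion.} If $i\in S_t$, then $\E_t\log(x_{t+1,i}/x_{t,i})=\E_tr_t$. The stake is at least $1/T$ in the first such round and never exceeds $1$. So these rounds contribute at most $\log T\le1/\eps$ to $\E\sum_tr_t$. Since $1/(\eps\eta)=O(\eps R)$, the claim for expert $1$ follows.

\textbf{Before promotion.} Call a round with $i\notin S_t$ \emph{pivotal} if $h(X_t-x_{t,i})<U_t\le h(X_t)$. As $\log h$ is $\eps^{-2}$-Lipschitz, this has conditional probability at most $2\bar x\eps^{-2}h(X_t)$. The expected number of pivotal rounds is thus $O(\eps^{26})\,\E N$. Cut the rounds with $i\notin S_t$ into segments, ending a segment after each pivotal round.

We claim that, given the past at its start, each segment contributes at most $\eps^{-2}+O(1/\eps)$ to the expectation of $\sum_tr_t$. Summing over segments then gives
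\[
\eta(D_i-\Lambda)\le\frac1\eps+\big(\eps^{-2}+O(1/\eps)\big)\big(1+O(\eps^{26})\E N\big)\le\eps^{-2}+O(1/\eps)+\eps^2\,\E N.
\]
Dividing by $\eta=2\rho/\eps^2$ proves the lemma.

\textbf{Proof of the claim.} Condition on the past at the start $t_0$ of a segment. Run a \emph{shadow} copy of Bet-Prod from this state until round $T$, with the stake $x_i$ deleted. The shadow never bets on $i$, and it computes its taxes from the remaining stakes. It still updates W-INF and all $v_j$, including $v_i$. The proof of Lemma~\ref{lem:valid} applies to it, so its idle probability $p_t$ is at least $\eps$.

During the segment, we generate the true run from the shadow. The two runs use the same round types, actions, bits and $U_t$, with one exception. Each idle round of the shadow becomes a bet on $i$ with probability $y_{t,i}/p_t$, using fresh randomness for this decision, the action and the bit. This gives the true run its correct law. Apart from $x_i$, the two states agree at the start of every round of the segment.

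Let $\chi_t'$ be the shadow's tax indicator. In terms of the shadow, define
\[
c_t=\frac{\I(t\text{ is idle})}{p_t},\qquad g_t=g_{t,i},\qquad a_t=-\frac{\eta s_t}\eps\,\I(t\text{ is a reference round})-\eps\chi_t'.
\]
Within the segment $\chi_t'\le\chi_t$, so $\E_tr_t\le\E_t[c_t\eta g_t+a_t]$. Whether $t$ belongs to the segment is known before round $t$. It therefore suffices to bound the expected sum of $c_t\eta g_t+a_t$ over the segment.

Now condition on the entire shadow run, including all $U_t$. The losses are fixed in advance, so the shadow is independent of the fresh randomness. Thus $(c_t,g_t,a_t)$ becomes deterministic, the last round $\tau$ of the segment is a stopping time, and $x_{t,i}$ follows the recursion of Lemma~\ref{lem:core}. We define $x_{\tau+1}$ by that recursion, ignoring a final pivotal tax or halving. The condition on $W$ consecutive rounds fails with probability at most $T(1-\eps)^W\le T^{-2}$, and in that case the sum is at most $T$. Otherwise Lemma~\ref{lem:core} applies.
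\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:proxy} and~\ref{lem:comparator} give $D_i^*\le(1+\eps)\Lambda+\frac1{2\rho}+O(\eps R)$. Multiply by $1-7\eps$ and use Lemma~\ref{lem:wealth}:
\[
(1-7\eps)D_i^*\le(1-6\eps)\Lambda+\frac1{2\rho}+O(\eps R)\le D+\rho KT+\frac1{2\rho}+O(\eps R).
\]
Each round is a reference round with probability $\eps$ regardless of the past, so these rounds can be drawn in advance. The expected regret of W-INF on them, against $i$, is $\eps D_i^*/2$. By Lemma~\ref{lem:winf} and Jensen's inequality, it is at most $12\sqrt{\eps KT}$. Hence
\[
\Reg(i)=\frac{D_i^*-D}2\le\frac{\rho KT}2+\frac1{4\rho}+O(\sqrt\eps R)=\Big(z+\frac1{8z}+O(\sqrt\eps)\Big)R.
\]
For $i=1$ the same argument applies without the term $1/(4\rho)$. The slope is at most $4\eta/\eps\le\zeta/2$, so Lemma~\ref{lem:override} gives incentive-compatibility at an additional cost of $\zeta T=\eps R$.
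\end{proof}

\subsection{Intuition of Bet-Prod}
The following picture is heuristic and is not used in the proofs. View $x_j/\eta$ as the capital of a gambler who earns $\rho$ per round and wins or loses one unit per bet. Each instalment of income funds a sequential test in the style of Wald~\cite{wald}. A bad expert can lose only its income, so all bad experts together cost $\rho KT$.

If an expert has a small advantage $g>0$, an instalment escapes ruin with probability about $2g\rho$. This is Haldane's survival probability for a favourable mutation~\cite{haldane}. The advantage missed before the first escape then has mean $1/(2\rho)$, whatever the value of $g$. When $g$ varies over time, survival is governed by the Riccati equation of Feller's branching diffusion~\cite{feller}, which the sequence $u_t$ discretizes.

The usual potential $\log x_j$ would require the income to offset the variance of the update, that is, $\eta\le2\rho$. We take $\eta$ much larger, so that tests end quickly. The floor $\gamma$ keeps each update small relative to the stake. The weights $m_{t,j}$ make this floor affordable by redirecting bets on very bad experts to W-INF. They are Prod with a skewed prior, an idea from~\cite{evendar,sani}. The randomized tax is modelled on differentially private prices~\cite{hsu}.

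\section{Best of both worlds algorithm}
\subsection{Switching to Bet-Prod}
Bet-Prod pays its income even on easy data, so we start it only when W-INF fails to concentrate. One-time switches of this kind go back to Bubeck and Slivkins~\cite{bs}. Let $L=\log(eT)$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 2.} Run W-INF through the first round $\sigma$ with $\sum_{t\le\sigma}V_t\ge T\sqrt K/L$, taking $\sigma=T$ if there is none. If $\sigma<T$, start the algorithm of Theorem~\ref{thm:main} with $z=1/\sqrt8$, and make its first round an override.
\smallskip\hrule\medskip

\begin{theorem}\label{thm:bobw}
Assume \eqref{eq:regime}. Algorithm 2 is incentive-compatible. Its regret is at most
\[
\Big(1+O\big(1/\sqrt{\log T}\big)\Big)\sqrt{KT/2}
\]
on every loss sequence, and at most $48\sum_{i\ne i^*}\log(eT)/\Delta_i$ in the stochastic regime.
\end{theorem}

\subsection{Analysis of the switch}
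\begin{proof}[Proof of Theorem~\ref{thm:bobw}]
Whether $t=\sigma$ is known before $B_t$ is drawn. The slope is negative for $t<\sigma$ by Lemma~\ref{lem:winf}, equals $-1$ for $t=\sigma$, and is negative afterwards by Lemma~\ref{lem:override}. Given a switch, the regret after round $\sigma$ is at most $(1+O(\sqrt\eps))\sqrt{KT/2}\le\sqrt{KT}$.

\textbf{Adversarial losses.} Let $M_t=\sum_{n\le t}V_n\le t\sqrt K$. Since $M_\sigma\le2T\sqrt K/L$,
\[
\sum_{t\le\sigma}\frac{V_t}{\sqrt t}\le K^{1/4}\sum_{t\le\sigma}\frac{V_t}{\sqrt{M_t}}\le2K^{1/4}\sqrt{M_\sigma}\le2\sqrt{2KT/L}.
\]
By Lemma~\ref{lem:winf}, the first phase costs at most $17\sqrt{KT/L}$. Adding the two phases and using $\eps\le1/\log T$ gives the bound.

\textbf{Stochastic losses.} We have $V_t\le\sum_{j\ne i^*}\sqrt{q_{t,j}}\le\sqrt{H\ip{q_t,\Delta}}$. Let $Q=\E\sum_{t\le\sigma}\ip{q_t,\Delta}$ be the regret of the first phase. As in the self-bounding argument of~\cite{zs}, Lemma~\ref{lem:winf} and Cauchy--Schwarz give $Q\le6\sqrt{HLQ}$, so $Q\le36HL$. The weighted inequality of Lemma~\ref{lem:winf} gives in the same way
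\[
(\E M_\sigma)^2\le H\Big(\sum_{t\le T}\frac1{\sqrt t}\Big)\,\E\sum_{t\le\sigma}\sqrt t\,\ip{q_t,\Delta}\le12H\sqrt T\,\E M_\sigma.
\]
By Markov's inequality, $\Prob(\sigma<T)\le12HL/\sqrt{KT}$. So the second phase contributes at most $12HL$.
\end{proof}
Outside the regime \eqref{eq:regime}, one can run W-INF alone. It is incentive-compatible, and the same calculations give the bounds $12\sqrt{KT}$ and $36HL$.

\section{Lower bounds}
\begin{theorem}\label{thm:lower}
Let $K\to\infty$ and $T/K\to\infty$. The following hold for all algorithms, incentive-compatible or not.
\begin{enumerate}
\item[(a)] Some loss sequence has $\Reg\ge(\frac12-o(1))\sqrt{KT}$.
\item[(b)] Fix $z>0$. If $\Reg(1)\le(z+o(1))\sqrt{KT}$ on all loss sequences, then some loss sequence has $\Reg\ge(\frac1{8z}-o(1))\sqrt{KT}$.
\end{enumerate}
\end{theorem}
The ratio between the constants in Theorem~\ref{thm:main} and part (b) is $1+8z^2$, which tends to one as $z\to0$.

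\begin{proof}
We use the hidden-arm construction of~\cite{auer} with gaps that grow over time, and the data-processing argument of~\cite{gms}. Fix a set $C$ of $n\ge K-1$ candidates. Under $\Prob_0$, candidates have independent Bernoulli losses with mean $\frac12+\delta_t$, and any other expert has loss $\frac12$. Under $\Prob_i$ for $i\in C$, the mean of $i$ is $\frac12-\delta_t$ instead. Define
\[
\mu_t=\Prob_0(A_t\in C),\qquad p_t=\frac1n\sum_{i\in C}\Prob_i(A_t\ne i),\qquad \kappa_t=\frac1n\sum_{s<t}\mu_s\,\mathrm{kl}\big(\tfrac12+\delta_s,\tfrac12-\delta_s\big).
\]
By the chain rule, $\kappa_t$ is the average over $i$ of the divergence from $\Prob_0$ to $\Prob_i$ on the history up to $A_t$. Data processing and joint convexity give
\[
\kappa_t\ge\mathrm{kl}(1-\mu_t/n,\,p_t)\ge(1-1/n)\log(1/p_t)-\mathrm{Ent}(1/n),
\]
where $\mathrm{Ent}$ is the binary entropy.

Fix $\omega>0$ and put $\tau_t=1+\omega-t/T$. In both parts we take $\delta_t=O(\sqrt{K/T})$. Then $\mathrm{kl}(\frac12+\delta_t,\frac12-\delta_t)=(8+o(1))\delta_t^2$ and $\kappa_t$ is bounded. Hence $p_t\ge(1-o(1))e^{-\kappa_t}$, uniformly in $t$.

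(a) Take $C=[K]$ and $\delta_t=\frac14\sqrt{K/(T\tau_t)}$. Then $\kappa_t=\frac12\log((1+\omega)/\tau_t)+o(1)$. The average regret against the hidden expert is
\[
\sum_t2\delta_tp_t\ge(1-o(1))\frac{\sqrt{KT}}{2\sqrt{1+\omega}}.
\]

(b) Take $C=\{2,\dots,K\}$ and $\delta_t=\sqrt{K/T}/(8z\tau_t)$. Under $\Prob_0$, the hypothesis gives $\sum_t\mu_t\delta_t\le(z+o(1))\sqrt{KT}$. Therefore
\[
\frac1T\sum_t\kappa_t\le\frac{8+o(1)}K\sum_t\mu_t\delta_t^2\tau_t\le1+o(1).
\]
By Jensen's inequality, the average regret against the hidden expert is at least
\[
\sum_t\delta_tp_t\ge(1-o(1))\frac{\sqrt{KT}}{8z}\cdot\frac1T\sum_te^{-\kappa_t-\log\tau_t}
\ge(1-o(1))\frac{\sqrt{KT}}{8z}\exp\Big(-1-\int_\omega^{1+\omega}\log\tau\,d\tau\Big).
\]
The integral tends to $-1$ as $\omega\to0$.

In both parts the losses can be drawn before the game, so some fixed sequence attains the average. Letting $\omega\to0$ completes the proof.
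\end{proof}

\section{Discussion}
An incentive-compatible algorithm can have half the worst-case regret bound previously published for ordinary bandits, while keeping logarithmic regret on stochastic losses. The analysis uses a potential that depends on future losses, and so it relies on the adversary being oblivious.

The exact minimax constant in $[1/2,1/\sqrt2]$ remains open. Our improvement is asymptotic: we have not optimized the exponent in \eqref{eq:regime}, and the parameters are not intended for practical use. Unlike TS-Prod, Bet-Prod needs the horizon. It would be interesting to remove this requirement, and to learn whether the same constant is possible with forward-looking experts.

\appendix
\section{Technical Lemmas}
\begin{lemma}\label{lem:f}
For $\theta\in(0,1)$ and $w\ge0$, let
\[
f(w)=-\int_0^1(1-r)^{\theta-1}\,\frac{1-e^{-wr}}r\,dr.
\]
There is an absolute constant $C$ such that:
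\begin{enumerate}
\item[(a)] $wf''(w)+(w+\theta)f'(w)=-1$;
\item[(b)] $-1/\theta-1-\log\max\{1,w\}\le f(w)\le0$, and $0\le f''\le-f'\le1/\theta$;
\item[(c)] $|f^{(n)}(w)|\le C\theta^{-1}(1+w)^{-n}$ for $n=1,2,3$;
\item[(d)] $f''(w')\le e^{C\kappa/\theta}f''(w)$ whenever $0\le\kappa\le\frac12$ and $w'\ge(1-\kappa)w$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $n\ge1$ we have $f^{(n)}(w)=(-1)^n\int_0^1r^{n-1}(1-r)^{\theta-1}e^{-wr}dr$. This gives the derivative bounds in (b). It also shows that the left side of (a) is $\int_0^1\frac d{dr}[(1-r)^\theta e^{-wr}]\,dr=-1$. Writing $\frac1r=1+\frac{1-r}r$ gives
\[
0\le-f(w)\le\frac1\theta+\int_0^1\min\{w,1/r\}\,dr,
\]
which completes (b). Splitting the integral at $r=\frac12$ gives $|f^{(n)}(w)|\le2\int_0^{1/2}r^{n-1}e^{-wr}dr+e^{-w/2}/\theta$, and (c) follows.

Restricting the integral to $r\le1/(1+w)$ gives $f''(w)\ge1/(2e(1+w)^2)$. Together with (c), this shows that $\log f''$ is $O(1/\theta)$-Lipschitz in $\log w$. Since $f''$ is decreasing, (d) follows.
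\end{proof}

\section{Missing Proofs Section~\ref{sec:modify}}
\begin{proof}[Proof of Lemma~\ref{lem:winf}]
The optimality conditions are $Y_{t-1,j}=2t/\sqrt{q_{t,j}}+\lambda$ for a scalar $\lambda$. Raising one coordinate of $Y_{t-1}$ strictly raises $\lambda$, and hence all other probabilities. So the slope is strictly negative.

Let $\Phi_t(Y)$ be the maximum defining $q_t$, with $Y$ in place of $Y_{t-1}$. Then
\[
\Phi_0(0)=0,\qquad \Phi_t(Y)\ge-Y_i,\qquad \Phi_t(Y_{t-1})-\Phi_{t-1}(Y_{t-1})\le4V_t.
\]
Also $\Phi_t(Y_{t-1})=2t\sum_j\sqrt{q_{t,j}}-4t-\lambda$. Put
\[
w_j=\frac{B_t\sqrt{q_{t,j}}}{2\sqrt t}\Big(\frac{\I(A_t=j)}{q_{t,j}}-1\Big)\ge-\frac12.
\]
Then $Y_{t,j}=2t(1+w_j)/\sqrt{q_{t,j}}+\lambda+\sqrt tB_t$ and $\sum_j\sqrt{q_{t,j}}\,w_j=0$. Using $4t\sqrt p-ap\le4t^2/a$ for $a>0$, and $1/(1+w)\le1-w+2w^2$ for $w\ge-\frac12$,
\[
\Phi_t(Y_t)-\Phi_t(Y_{t-1})+\sqrt tB_t\le2t\sum_j\sqrt{q_{t,j}}\Big(\frac1{1+w_j}-1\Big)\le4t\sum_j\sqrt{q_{t,j}}\,w_j^2.
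\]
The right side has conditional mean at most $\sum_j\sqrt{q_{t,j}}(1-q_{t,j})\le2V_t$. Summing up to $\sigma$ gives
\[
\E\Big[\sum_{t\le\sigma}\sqrt tB_t-Y_{\sigma,i}\Big]\le6\,\E\sum_{t\le\sigma}V_t,
\]
which is the first inequality. For the second, apply the first to $\min\{\sigma,n\}$, multiply by $n^{-1/2}-(n+1)^{-1/2}$, and sum over $n\ge1$. The last claim follows from $V_t\le\sqrt K$.
\end{proof}

\section{Missing Proofs Section~\ref{sec:bet}}
\begin{proof}[Proof of Lemma~\ref{lem:valid}]
We use induction on $t$. Both $\eta/y_{t,j}$ and $\eta/\eps$ are at most $\eps^4$. So step 1 multiplies each stake by a factor in $[1-2\eps^4,1+2\eps^4]$ and adds between $0$ and $\eps^4\rho$. This gives positivity, and the bound $\bar x/2$ before halving. An unpromoted stake is either initial or was below $\bar x$ one round earlier, so it is at most $2\bar x$.

A bet changes one stake by at most $2\eta$, since $\rho\le\gamma$. A reference round changes the vector by at most $2\eta X_t/\eps$ in $\ell_1$-norm. If $X_t\le1-4\eps$, it follows that $X_{t+1}\le1-3\eps$. Otherwise a tax is certain, and $X_{t+1}\le e^{-\eps}(X_t+2\eta/\eps)\le X_t$. The idle probability is therefore at least $2\eps-K(\gamma+2\nu)\ge\eps$.

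For the slope, the probability of playing $a$ from a state $(x,m,q)$ is
\[
\nu+y_a(1-m_a)+q_a\Big(1-K\nu-\sum_jy_j(1-m_j)\Big).
\]
This is $1$-Lipschitz in $x$ for the $\ell_1$-norm. It is nondecreasing in $q_a$ and in $m_j$ for $j\ne a$, and nonincreasing in $m_a$.

Take $a=A_t$ and change $B_t$ from $0$ to $1$, keeping $U_t$ fixed. This can only lower $q_a$, raise $m_a$, or lower some $m_j$ with $j\ne a$. None of these changes increases the probability. Taxes and promotions are unchanged, so the two stake vectors differ by at most $4\eta/\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proxy}]
Fix $j$ and drop it from the indices of $v$ and $m$. Let $d_t^*=1-2\ell_{t,j}-g_{t,0}$, so that $d_{t,j}=(1-m_t)d_t^*$. Write $v_{t+1}=v_t(1+\alpha\xi_t)$ with $\xi_t\in\{-1,0,1\}$. By the definition of a probe,
\[
\E_t\xi_t=\nu\sum_{k\ne j}q_{t,k}(\ell_{t,j}-\ell_{t,k})=-\frac\nu2d_t^*,\qquad \E_t\xi_t^2\le2\nu.
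\]
Since $\log\frac{1+v_{t+1}}{1+v_t}=\log(1+\alpha m_t\xi_t)\le\alpha m_t\xi_t$,
\[
\E\log(1+v_{T+1})\le\eps^9+\frac{\alpha\nu}2(D_j-D_j^*).
\]
The left side is nonnegative, which gives $D_j-D_j^*\ge-2\eps^9/(\alpha\nu)=-2\eps R$.

By $\log(1+a)\ge a-a^2$ for $|a|\le\frac12$, the left side is also at least
\[
\E\log v_{T+1}\ge9\log\eps-\frac{\alpha\nu}2D_j^*-2\alpha^2\nu T.
\]
Combining the two displays and using $\nu T\ge\eps^{-15}$,
\[
D_j\ge-\frac{18\log(1/\eps)+2}{\alpha\nu}-4\alpha T=-O(\eps^7T).\qedhere
\]
\end{proof}

\end{document}
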